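# Asynchronous paracontractions in arbitrary norms with unbounded delays

Claude

*Autonomous unpublished manuscript*

**Summary.** We extend the asynchronous convergence theorem of Elsner, Koltracht and Neumann for finite pools of paracontractions on $\mathbb R^k$ to arbitrary norms and to unbounded delays. The pool has a common fixed point, the averaging weights stay away from 0 and 1, and each iterate is read only finitely often. Convergence for all pools and all admissible controls then holds exactly when the number of simultaneously pending updates is bounded. For a regulated control, convergence for all pools and all starting data holds exactly when an associated scalar recursion always converges. For regulated controls and a constant weight $\alpha$, the delay bound $c\log_{1/\alpha}i$ guarantees convergence if and only if $c\le 2$.

*Mathematics Subject Classification (2020):* 65F10, 65Y05, 47H09, 47J26

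## 1 Introduction

This paper concerns the asynchronous iteration

$$x_i=\alpha_i x_{i-1}+(1-\alpha_i)\,T_{j_i}(x_{i-r_i}),\tag{1.1}$$

in which a control $\{j_i\}$ selects from finitely many paracontracting operators $T_1,\dots,T_n$ on $\mathbb R^k$, and $r_i\ge1$ is a delay. The scheme models processors that work on a shared vector without waiting for each other (see [2], [3]). Elsner, Koltracht and Neumann [4, Theorem 2] proved that (1.1) converges if and only if the operators have a common fixed point. They assumed that the norm is strictly convex, that the delays are bounded, and that the control is regulated, meaning that every operator recurs within a fixed number of steps. We remove the first assumption and determine how far the others can be relaxed.

Section 2 fixes the terminology. Throughout, $i-r_i\to\infty$, the weights $\alpha_i$ stay away from 1, and the weights of delayed steps stay away from 0. The weights and delays together form a *schedule*. Its *concurrency* is the supremum of the number of updates that have read their argument but have not yet been written. A machine with $p$ processors has concurrency at most $p$, whatever their speeds.

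The main results are in Sect. 3. They hold in every norm and allow summable errors. Theorem 1 states that finite concurrency is necessary and sufficient for the conclusion of [4] to hold for all pools and all controls that use each operator infinitely often. Theorem 2 treats regulated controls. There the conclusion holds for all pools and all starting data if and only if it holds for the identity operator.

The earlier results on (1.1) known to us keep a bound on the delays. So do Pott's confluent iterations [11] and the inertial variant of Heaton and Censor [8]. Unbounded delays have been treated for other schemes, for example under contraction in a block maximum norm [1], [5], or with step sizes adapted to the delays [7]. That concurrency can replace the maximal delay was observed for stochastic gradient methods by Koloskova, Stich and Jaggi [9] and by Mishchenko, Bach, Even and Woodworth [10]. Fullmer and Morse [6] studied a distributed algorithm for paracontractions in the $\ell_p$ norms, $1<p<\infty$, and Proskurnikov, Calafiore and Cao [12] extended it to arbitrary norms. In that algorithm each agent applies its own operator at every step.

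Section 4 draws consequences for linear systems with constraints. In Sect. 5 we turn Theorem 2 into a sharp series test on the growth of the delays (Theorem 3). We also show that, in any norm which is not strictly convex, convergence can fail when both the delays and the gaps of the control grow, however slowly (Theorem 4).

## 2 Paracontracting operators and schedules

We fix an arbitrary norm $\|\cdot\|$ on $\mathbb R^k$ and write $\|\cdot\|_2$ for the Euclidean norm. The first definition follows [4].

**Definition 1.** A continuous map $T:\mathbb R^k\to\mathbb R^k$ is *paracontracting* if $\|T(x)-y\|<\|x-y\|$ whenever $T(y)=y$ and $T(x)\ne x$. A *pool* is a finite family $T_1,\dots,T_n$ of such maps. A *control* is a sequence $\{j_i\}_{i\ge1}$ in $\{1,\dots,n\}$. It is *admissible* if it takes each value infinitely often. It is *regulated* if, for some $L$, any $L$ consecutive terms include all $n$ values.

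**Definition 2.** A *schedule* is a sequence $\{(\alpha_i,r_i)\}_{i\ge1}$, with integers $1\le r_i\le i$, such that for some $\delta\in(0,1)$

$$0\le\alpha_i\le1-\delta,\qquad \alpha_i\ge\delta\ \text{ if } r_i>1,\qquad d_i:=i-r_i\to\infty.\tag{2.1}$$

Given a schedule, a pool and a control, an *orbit* is any sequence satisfying

$$x_i=\alpha_ix_{i-1}+(1-\alpha_i)T_{j_i}(x_{d_i})+\varepsilon_i,\qquad i>N,\tag{2.2}$$

where $N\ge0$ and $x_0,\dots,x_N$ are arbitrary and $\sum\|\varepsilon_i\|<\infty$. If $N=0$ and all $\varepsilon_i=0$, we speak of the *exact orbit of $x_0$*.

**Definition 3.** The set of updates *pending* at time $t\ge0$ is

$$P_t=\{i:\ d_i\le t<i\}.$$

It is finite by (2.1). The *concurrency* of the schedule is $\sup_t|P_t|$. The schedule is *ergodic* if, for every $N\ge0$ and all real $u_0,\dots,u_N$, the sequence defined by

$$u_i=\alpha_iu_{i-1}+(1-\alpha_i)u_{d_i},\qquad i>N,\tag{2.3}$$

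converges.

*Example 1.* In [4] the weights come from a finite subset of $[0,1)$, the weight 0 occurs only with $r_i=1$, and $r_i\le R$ for some $R$. Then (2.1) holds and the concurrency is at most $R$. The sequential iteration $x_i=T_{j_i}(x_{i-1})$ has concurrency 1.

*Example 2.* Let each of $p$ processors repeatedly read the shared vector, evaluate an operator, and average the result into the shared vector. Two updates $i<i'$ of the same processor satisfy $d_{i'}\ge i$, so they are never pending together. Hence $|P_t|\le p$, which also forces $d_i\to\infty$. The delays may be very large. For instance, let $d_i=(m-1)!$ for $i=m!$, $m\ge2$, and let $r_i=1$ otherwise. The concurrency is 2, while $\limsup r_i/i=1$.

*Example 3.* Let $\alpha\in(0,1)$, and let $g$ be a nondecreasing unbounded sequence of positive integers. Choose $s_0$ with $g(s_0)\ge2$ and $\alpha^{s_0}<1/3$, and put $s_{l+1}=s_l+\lfloor g(s_l)/2\rfloor$. Take $\alpha_i=\alpha$ and

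$$d_i=0\quad(i\le s_1),\qquad d_i=s_{l-1}\quad(s_l<i\le s_{l+1},\ l\ge1).$$

In the second case $r_i\le s_{l+1}-s_{l-1}\le g(s_l)\le g(i)$. The concurrency is infinite, since $|P_{s_l}|\ge s_{l+1}-s_l$. Suppose that one operator $U_l$ is used throughout $(s_l,s_{l+1}]$. Then the points $y_l=x_{s_l}$ of an exact orbit satisfy

$$y_{l+1}=q_l\,y_l+(1-q_l)\,U_l(y_{l-1})\quad(l\ge1),\qquad q_l:=\alpha^{s_{l+1}-s_l}\quad(l\ge0).\tag{2.4}$$

## 3 Main results

We attach to a schedule a decreasing random walk on the nonnegative integers. From $i\ge1$ it moves to $i-1$ with probability $\alpha_i$ and to $d_i$ with probability $1-\alpha_i$, and it stops at 0. By (2.1), each of $i-1$ and $d_i$ is the next position with probability at least $\delta$, also when the two coincide.

Let $h(t,A)$ be the probability that the walk started at $t$ visits the set $A$, the starting point included, and write $h(t,s)=h(t,\{s\})$. As a function of $t$, $h(t,A)$ satisfies the recursion in (2.3) at every $t\ge1$ outside $A$. By a diagonal argument there is an infinite set $\Theta$ of integers such that

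$$\pi_s=\lim_{t\to\infty,\ t\in\Theta}h(t,s)$$

exists for every $s$. A walk started above $s$ enters $s$ at most once, and it passes from $(s,\infty)$ to $[0,s]$ exactly once. We list the finitely many moves by which each event can happen and pass to the limit. This gives

$$\pi_s=\alpha_{s+1}\pi_{s+1}+\sum_{i:\,d_i=s}(1-\alpha_i)\pi_i,\tag{3.1}$$

$$1=\alpha_{s+1}\pi_{s+1}+\sum_{i\in P_s}(1-\alpha_i)\pi_i.\tag{3.2}$$

For an orbit and a function $\varphi:\mathbb R^k\to\mathbb R$, put

$$V_t(\varphi)=\alpha_{t+1}\pi_{t+1}\varphi(x_t)+\sum_{i\in P_t}(1-\alpha_i)\pi_i\,\varphi(x_{d_i}).$$

By (3.2) this is a weighted mean. The set $P_t$ arises from $P_{t-1}$ by removing $t$ and adding all $i$ with $d_i=t$. Therefore (3.1) yields

$$V_t(\varphi)-V_{t-1}(\varphi)=\pi_t\big[\varphi(x_t)-\alpha_t\varphi(x_{t-1})-(1-\alpha_t)\varphi(x_{d_t})\big].\tag{3.3}$$

The weights in (3.2) are an absolute probability sequence in Kolmogorov's sense. Means of convex functions with such weights are a known tool for linear averaging; see Touri and Nedić [13].

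**Lemma 1.** *Let $\{x_i\}$ be an orbit.*

(a) *If $x_i\to x$, then $x$ is fixed by every operator that is used infinitely often.*

(b) *Let $N\le s\le t$, and let $T_{j_i}(z)=z$ for $s<i\le t$. Suppose that $\|x_s-z\|\le\eta$, and that $\|x_{d_i}-z\|\le\eta$ for all $i\in P_s$ with $i\le t$. Then*

$$\|x_i-z\|\le\eta+\sum_{s<l\le i}\|\varepsilon_l\|,\qquad s\le i\le t.$$

*Proof.* (a) We have $(1-\alpha_i)(T_{j_i}(x_{d_i})-x_{i-1})=x_i-x_{i-1}-\varepsilon_i\to0$. By (2.1), both $T_{j_i}(x_{d_i})$ and $x_{d_i}$ tend to $x$, and continuity gives the claim.

(b) For $s<i\le t$,

$$\|x_i-z\|\le\alpha_i\|x_{i-1}-z\|+(1-\alpha_i)\|x_{d_i}-z\|+\|\varepsilon_i\|.\tag{3.4}$$

Either $i\in P_s$ or $s<d_i<i$, so the bound follows by induction. $\square$

**Lemma 2.** *Suppose that the pool has a common fixed point. Then every orbit is bounded, and its residuals $\rho_i=\|T_{j_i}(x_{d_i})-x_{d_i}\|$ satisfy*

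$$\sum_{i:\ \rho_i\ge\eta}\pi_i<\infty\qquad\text{for every }\eta>0.\tag{3.5}$$

*Proof.* Let $y$ be a common fixed point. Boundedness follows from Lemma 1(b) with $z=y$ and $s=N$. Put

$$\varphi(x)=\|x-y\|,\qquad \gamma_i=\varphi(x_{d_i})-\varphi(T_{j_i}(x_{d_i}))\ge0.$$

By (2.2) and (3.3), $V_t(\varphi)-V_{t-1}(\varphi)\le-\delta\pi_t\gamma_t+\|\varepsilon_t\|$ for $t>N$. Since $V_t(\varphi)\ge0$, we get $\sum\pi_t\gamma_t<\infty$.

For each $j$, the points $x$ in the closure of the orbit with $\|T_j(x)-x\|\ge\eta$ form a compact set. On this set the continuous function $\varphi-\varphi\circ T_j$ is positive. So there is $\kappa>0$ such that $\rho_i\ge\eta$ implies $\gamma_i\ge\kappa$, and (3.5) follows. $\square$

**Theorem 1.** *Let a schedule and an arbitrary norm on $\mathbb R^k$ be given.*

(i) *Suppose that the concurrency is finite. Then, for every pool and every admissible control, an orbit converges if and only if the pool has a common fixed point. The limit is then a common fixed point.*

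(ii) *Suppose that the concurrency is infinite. Then there is an admissible control for the pool $T_1=I$, $T_2=0$ under which the exact orbit of every $x_0\ne0$ diverges.*

*Proof.* (i) By Lemma 1(a), it suffices to prove convergence when a common fixed point exists. Let $p$ be the concurrency. We first show that

$$\pi_s\ge\delta^p\qquad\text{for all }s.\tag{3.6}$$

For $t\ge s$ let $\mu(t)$ be the number of $i\in(s,t]$ with $d_i<s$. These indices lie in $P_s$, so $\mu(t)\le p$. We prove $h(t,s)\ge\delta^{\mu(t)}$ by induction, starting from $h(s,s)=1$. If $d_t\ge s$, then $h(t,s)$ is a convex combination of $h(t-1,s)$ and $h(d_t,s)$, and both are at least $\delta^{\mu(t)}$. If $d_t<s<t$, then $\mu(t)=\mu(t-1)+1$ and $h(t,s)\ge\delta h(t-1,s)$. This proves (3.6). From (3.5) and (3.6) we obtain $\rho_i\to0$.

The given norm need not detect the averaging of two distinct points, so we consider

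$$W_t=V_t(\|\cdot\|_2^2),\qquad w=\liminf_{t\to\infty}W_t.$$

The sequence $W_t$ is bounded but need not be monotone. Choose $t_\nu\to\infty$ with $t_\nu\ge N$ and $W_{t_\nu}\to w$. After passing to a subsequence, $P_{t_\nu}=\{i(\nu,1),\dots,i(\nu,q)\}$ with $q\le p$ independent of $\nu$, and

$$x_{t_\nu}\to z,\qquad x_{d_{i(\nu,l)}}\to z_l\quad(l=1,\dots,q).$$

Put $F_\nu=\{i(\nu,l):z_l\ne z\}$. Adapting the stopping index in the proof of [4, Theorem 1], let

$$\tau_\nu=\min\{i>t_\nu:\ i\in F_\nu\ \text{ or }\ T_{j_i}(z)\ne z\},$$

with $\tau_\nu=\infty$ if there is no such $i$.

There are numbers $\eta_\nu\to0$ such that, for $t_\nu\le t<\tau_\nu$,

$$F_\nu\subset P_t,\qquad\|x_t-z\|\le\eta_\nu,\qquad\|x_{d_i}-z\|\le\eta_\nu\quad(i\in P_t\setminus F_\nu).\tag{3.7}$$

Indeed, each $i\in F_\nu$ has $d_i\le t_\nu$ and $i\ge\tau_\nu$, which gives the inclusion. The first inequality is Lemma 1(b) with $s=t_\nu$. For the second, either $i\in P_{t_\nu}\setminus F_\nu$ and the definition of $F_\nu$ applies, or $t_\nu<d_i\le t$ and the first inequality applies.

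If $\tau_\nu=\infty$ for infinitely many $\nu$, then (3.7) gives $x_t\to z$, as required. Assume instead that $\tau=\tau_\nu$ is finite for all large $\nu$. We derive a contradiction.

By (3.2) and (3.7), as $\nu\to\infty$,

$$W_t=\|z\|_2^2+\sum_{i\in F_\nu}(1-\alpha_i)\pi_i\big(\|x_{d_i}\|_2^2-\|z\|_2^2\big)+o(1)$$

uniformly for $t_\nu\le t<\tau_\nu$. The sum does not depend on $t$. Hence

$$W_{\tau_\nu-1}\to w.\tag{3.8}$$

Pass to a further subsequence along which $j_\tau=j$ is constant, $\alpha_\tau\to a$ and $x_{d_\tau}\to z'$. Since $\rho_\tau\to0$, we have $T_j(z')=z'$.

Suppose that $\tau\notin F_\nu$ for infinitely many $\nu$. Then $T_j(z)\ne z$ by the definition of $\tau$. But $\tau\in P_{\tau-1}$, so (3.7) gives $z'=z$, which is impossible. Thus $\tau\in F_\nu$ for all large $\nu$, and consequently $z'\ne z$.

Since $x_{\tau-1}\to z\ne z'$, we have $r_\tau>1$ for large $\nu$, so $\delta\le a\le1-\delta$. Moreover $x_\tau\to az+(1-a)z'$. The bracket in (3.3), for $t=\tau$ and $\varphi=\|\cdot\|_2^2$, therefore tends to $-a(1-a)\|z-z'\|_2^2$. With (3.6) and (3.8) this gives

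$$\limsup_{\nu\to\infty}W_{\tau_\nu}\le w-\delta^{p+2}\|z-z'\|_2^2<w,$$

contrary to the definition of $w$.

(ii) By (3.2), $\delta\sum_{i\in P_s}\pi_i\le1$. As $|P_s|$ is unbounded and $P_s\subset(s,\infty)$, it follows that $\liminf\pi_i=0$. We can therefore choose successively $1\le a_1<t_1<a_2<t_2<\cdots$, with $t_m\in\Theta$, such that

$$\pi_{a_m}<2^{-m-1},\qquad h(t_m,a_l)<2^{-l-1}\quad(l\le m).$$

Let $A=\{a_1,a_2,\dots\}$. Put $j_i=2$ for $i\in A$ and $j_i=1$ otherwise. This control is admissible.

The exact orbit has the form $x_t=u_tx_0$ with $u_0=1$ and $u_t\ge0$. By induction, $u_t\ge1-h(t,A)$. Indeed, the right side vanishes for $t\in A$, and at every other $t\ge1$ both sides satisfy the recursion in (2.3). Hence

$$u_{t_m}\ge1-\sum_{l\le m}h(t_m,a_l)>\tfrac12 .$$

So the orbit does not tend to 0, the only common fixed point. By Lemma 1(a) it diverges. $\square$

**Corollary 1.** *If the concurrency is finite and the control is arbitrary, then an orbit converges if and only if the operators used infinitely often have a common fixed point. The limit is then fixed by these operators.*

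*Proof.* Increase $N$ beyond the last use of the other operators, and remove them from the pool. $\square$

*Remark.* By Example 1, Theorem 1(i) contains Theorems 1 and 2 of [4]. For the latter, it shows that strict convexity and regulation can both be omitted, and that the bound on the delays can be replaced by a bound on the number of processors.

For regulated controls, a weaker condition on the schedule is enough.

**Theorem 2.** *Let a schedule, a regulated control and an arbitrary norm on $\mathbb R^k$ be given.*

(i) *Suppose that the schedule is ergodic. Then, for every pool, an orbit converges if and only if the pool has a common fixed point. The limit is then a common fixed point.*

(ii) *If the schedule is not ergodic, then the pool $T_1=\dots=T_n=I$ has a divergent orbit with all $\varepsilon_i=0$.*

*Proof.* For (ii), multiply a divergent solution of (2.3) by a nonzero vector. For (i), by Lemma 1(a), we assume that a common fixed point exists and prove that a given orbit converges.

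*Step 1: thin sets.* We use a notion of smallness modelled on the transient sets of a Markov chain. For a finite set $F$, ergodicity shows that $c(F)=\lim_{t\to\infty}h(t,F)$ exists. For any set $A$ of nonnegative integers, let $c(A)$ be the supremum of $c(F)$ over finite $F\subset A$. Call $A$ *thin* if $c(A\cap[s,\infty))\to0$ as $s\to\infty$. We need three facts.

(a) Subsets and finite unions of thin sets are thin. So is every $A$ with $\sum_{i\in A}\pi_i<\infty$. This holds because $c$ is monotone and subadditive, and $c(\{i\})=\pi_i$.

(b) The set of all nonnegative integers is not thin. Given $s$, choose $s'\ge s$ with $d_i\ge s$ for all $i>s'$. A walk started above $s'$ cannot jump over $[s,s']$, so $c([s,s'])=1$.

(c) If $A$ is thin, then so are $\{t\ge1:d_t\in A\}$ and $\{t\ge1:t-1\in A\}$. To see this, let $F$ be a finite subset of $\{t\ge s:d_t\in A\}$, and put $F'=\{d_t:t\in F\}$. At its first visit to $F$, the walk moves into $F'$ with probability at least $\delta$. Hence

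$$\delta\,c(F)\le c(F')\le c\big(A\cap[\min_{t\ge s}d_t,\infty)\big),$$

and the right side tends to 0 as $s\to\infty$. The same argument applies with $t-1$ in place of $d_t$.

*Step 2: essential accumulation points.* Let $K$ be the set of all $z$ such that $\{t:\|x_t-z\|<\eta\}$ is not thin for any $\eta>0$. This set is closed and lies in the closure of the orbit, so it is compact by Lemma 2.

If $C$ is compact and disjoint from $K$, then a finite covering of $C$ by balls shows that $\{t:x_t\in C\}$ is thin. In view of (b), $K$ is therefore nonempty. By the same observation, together with (a) and (3.5), each of the sets

$$B_\nu=\{t:\ t\le N\ \text{ or }\ \operatorname{dist}(x_t,K)\ge1/\nu\ \text{ or }\ \rho_t\ge1/\nu\},\qquad\nu=1,2,\dots,$$

is thin.

*Step 3: $K$ contains a common fixed point.* Let $v$ be a point of $K$ of largest Euclidean norm, and let $L$ be as in Definition 1. By (a) and (c), the set of $t>L$ for which one of the indices

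$$t-l,\quad d_{t-l}\qquad(0\le l\le L)$$

belongs to $B_\nu$ is thin. Since $v\in K$, we can choose $t_\nu>\nu+L$ outside this set with $\|x_{t_\nu}-v\|<1/\nu$.

Pass to a subsequence such that, for $0\le l\le L$,

$$x_{t_\nu-l}\to z_l,\qquad x_{d_{t_\nu-l}}\to z_l',\qquad\alpha_{t_\nu-l}\to a_l,\qquad j_{t_\nu-l}=j(l).$$

We also arrange that, for each $l$, the delay $r_{t_\nu-l}$ equals 1 either for all $\nu$ or for none. By the choice of $t_\nu$ we have $z_0=v$, $z_l,z_l'\in K$ and $T_{j(l)}(z_l')=z_l'$. Taking limits in (2.2) gives

$$z_l=a_lz_{l+1}+(1-a_l)z_l',\qquad0\le l<L.$$

Suppose that $z_l=v$ for some $l<L$. If the corresponding delay is 1, then $z_l'=z_{l+1}$, and both equal $v$. Otherwise $0<a_l<1$. Then the maximality of $\|v\|_2$ and the strict convexity of $\|\cdot\|_2^2$ again force $z_{l+1}=z_l'=v$.

By induction, $z_l'=v$ for all $l<L$. The indices $j(0),\dots,j(L-1)$ include all of $1,\dots,n$, so $v$ is a common fixed point.

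*Step 4: the orbit converges to $v$.* Put $e_t=\|x_t-v\|$ and suppose that $\lambda=\limsup e_t>0$. We show that $A=\{t:e_t<\lambda/2\}$ is thin, which contradicts $v\in K$.

Given $\eta>0$, choose $s'\ge N$ such that $e_t\le\lambda+\eta$ for $t\ge s'$ and $\sum_{i>s'}\|\varepsilon_i\|\le\eta$. Then choose $s>s'$ such that $d_i\ge s'$ for $i\ge s$. For every finite $F\subset A\cap[s,\infty)$ we claim that

$$e_t\le\lambda+\eta+\sum_{s'<i\le t}\|\varepsilon_i\|-\frac\lambda2\,h(t,F),\qquad t\ge s'.\tag{3.9}$$

For $t<s$ this holds because $h(t,F)=0$. For $t\in F$ it holds because $e_t<\lambda/2$. For the remaining $t$ it follows by induction from (3.4), with $z=v$, and the recursion for $h(t,F)$.

Taking the upper limit in (3.9) gives $c(F)\le4\eta/\lambda$. Thus $c(A\cap[s,\infty))\le4\eta/\lambda$. Since $\eta$ was arbitrary, $A$ is thin. $\square$

*Remark.* Theorem 1(i), applied to the identity on $\mathbb R$, shows that finite concurrency implies ergodicity. The converse is false, by Example 3 and Theorem 3 below.

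## 4 Applications to linear systems with constraints

Suppose that we seek a solution of $Ax=f$ in the intersection of finitely many nonempty closed convex sets, where $A$ has no zero row. As in [4, Sect. 4], form a pool from the projections onto the row hyperplanes and onto the convex sets, each relaxed with a parameter in $(0,2)$. These operators are paracontracting in the Euclidean norm [4, Examples 1 and 2], and their common fixed points are the desired solutions.

By Theorem 1 and Example 2, any fixed number of processors running (1.1), with weights as in (2.1), converges to a solution whenever one exists. It suffices that each operator is used infinitely often. No assumption on the relative speeds is needed, and the weights need not depend on the delays or on the number of processors.

The same holds for the constrained scheme

$$x_i=Q\big(\alpha_ix_{i-1}+(1-\alpha_i)T_{j_i}(x_{d_i})\big)\tag{4.1}$$

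proposed in [4, (4.3)], where $Q$ is the projection onto a closed convex set. Split each step in two:

$$x'_{2i-1}=\alpha_ix'_{2i-2}+(1-\alpha_i)T_{j_i}(x'_{2d_i}),\qquad x'_{2i}=Q(x'_{2i-1})=x_i.$$

The added steps have weight 0 and delay 1. The new schedule satisfies (2.1) and still has finite concurrency. Hence, for an admissible control, (4.1) converges to a common fixed point of $Q,T_1,\dots,T_n$ whenever there is one.

*Remark.* Norms that are not strictly convex arise already for the Gauss–Seidel method. Let $A$ be square and strictly diagonally dominant by columns. Let $\mathbf e_j$ be the $j$th unit vector, and put $T_j(x)=x+a_{jj}^{-1}(f-Ax)_j\,\mathbf e_j$. If $T_j(y)=y$ and $v=A(x-y)$, then $v_j=(Ax-f)_j$ and

$$\|A(T_j(x)-y)\|_1\le\|v\|_1-\Big(1-\sum_{l\ne j}|a_{lj}/a_{jj}|\Big)|v_j|.$$

So $T_j$ is paracontracting in the norm $\|Ax\|_1$, to which Theorems 1 and 2 apply.

## 5 Growing delays

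We now ask which bounds on the growth of $r_i$ guarantee convergence when nothing is known about the concurrency.

**Definition 4.** A *delay bound* is a sequence $g$ of positive integers with $g(i)\le g(i+1)\le g(i)+1$ and $i-g(i)\to\infty$.

**Theorem 3.** *Let $\alpha\in(0,1)$, let $g$ be a delay bound, and consider the series*

$$\sum_{i\ge1}\frac{\alpha^{g(i)/2}}{g(i)}.\tag{5.1}$$

(i) *Suppose that (5.1) diverges. Then every schedule with $r_i\le g(i)$ for all large $i$, and with $\alpha_i\ge\alpha$ whenever $r_i>1$, is ergodic. Thus Theorem 2(i) applies to it, for every norm and every regulated control.*

(ii) *Suppose that (5.1) converges. Then there are a schedule with $\alpha_i\equiv\alpha$ and $r_i\le g(i)$ for all large $i$, and a single paracontraction on $\mathbb R$ with fixed points, for which an exact orbit diverges.*

*Proof.* (i) Let $u$ solve (2.3). Increase $N$ so that $r_i\le g(i)\le i$ for $i>N$. For $t\ge N$, let $M_t$ and $m_t$ be the maximum and the minimum of $u$ on

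$$I_t=\{t+1-g(t+1),\dots,t\}.$$

Both $t$ and $d_{t+1}$ lie in $I_t$, and $I_{t+1}\subset I_t\cup\{t+1\}$. So $M_t$ is nonincreasing and $m_t$ is nondecreasing. It suffices to show that the limit $D$ of $D_t=M_t-m_t$ is zero.

Let $s\ge N$ and $t=s+3G$, where $G=g(t+1)$. We claim that

$$D_s-D_t\ge\alpha^{G/2}D.\tag{5.2}$$

Call an index $i$ *high* if $u_i\ge M_t$, and *low* if $u_i\le m_t$. Any $G$ consecutive integers in $(s,t]$ contain a set $I_{t'}$ with $N\le t'\le t$. They therefore contain both a high and a low index.

Choose a low index $b\in(s+G,s+2G]$, and let $a$ be the last high index in $(s,b]$. There is a high index $a'\in(a,a+G]$, and necessarily $a'>b$. Hence $a'-b\le G/2$ or $b-a\le G/2$.

For $i>s$, both $u_{i-1}$ and $u_{d_i}$ lie in $[m_s,M_s]$, and either $u_i=u_{i-1}$ or $\alpha_i\ge\alpha$. Therefore

$$M_s-u_i\ge\alpha(M_s-u_{i-1}),\qquad u_i-m_s\ge\alpha(u_{i-1}-m_s).$$

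If $a'-b\le G/2$, then

$$M_s-M_t\ge M_s-u_{a'}\ge\alpha^{G/2}(M_s-u_b)\ge\alpha^{G/2}D.$$

If $b-a\le G/2$, then

$$m_t-m_s\ge u_b-m_s\ge\alpha^{G/2}(u_a-m_s)\ge\alpha^{G/2}D.$$

In either case (5.2) holds.

Let $n_G\le\infty$ be the number of $t>N$ with $g(t+1)=G$. These $t$ are consecutive, so they contain $\lfloor n_G/(3G)\rfloor$ disjoint blocks $(s,s+3G]$. Summing (5.2) over all blocks gives

$$D_N\ge D\sum_G\Big\lfloor\frac{n_G}{3G}\Big\rfloor\alpha^{G/2}.$$

The sum is infinite, because (5.1) diverges while $\sum_G\alpha^{G/2}<\infty$. Hence $D=0$.

(ii) Here $g$ is unbounded, so we may use the schedule of Example 3. Let $n'_G$ be the number of $i$ with $g(i)=G$. For $G\ge2$ we have $\lfloor G/2\rfloor\ge G/3$. So at most $1+3n'_G/G$ indices $l$ satisfy $g(s_l)=G$, and for each of them $q_l\le\alpha^{(G-1)/2}$. The convergence of (5.1) thus implies $\sum q_l<\infty$.

Let $T(x)=x$ for $x\le0$ and $T(x)=-x/2$ for $x>0$. This map is paracontracting. The exact orbit of $x_0=1$ has $x_i=(3\alpha^i-1)/2$ for $i\le s_1$, so $y_1<y_0<0$. By (2.4), all $y_l$ are negative and

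$$y_{l+1}-y_l=-(1-q_l)(y_l-y_{l-1}).$$

Since $\prod(1-q_l)>0$, these differences do not tend to zero. $\square$

**Corollary 2.** *Let $\alpha\in(0,1)$ and $c>0$, and consider schedules with $\alpha_i\equiv\alpha$ and $r_i\le c\log_{1/\alpha}i$ for all large $i$. The conclusion of Theorem 2(i) holds for all such schedules, all norms and all regulated controls if and only if $c\le2$.*

*Proof.* Take $g(i)=\lfloor c\log_{1/\alpha}i\rfloor$ for large $i$, continued as a constant for small $i$. The terms of (5.1) are then comparable to $i^{-c/2}/\log i$. $\square$

Theorem 1 permits arbitrary gaps in the control when the concurrency is bounded. Theorem 3 permits growing concurrency when the gaps are bounded. Our last result shows that, without strict convexity, no growth condition allows both to be unbounded.

**Theorem 4.** *Suppose that $\|\cdot\|$ is not strictly convex. Let $\alpha\in(0,1)$, and let $g$ be any unbounded delay bound. Then there are two paracontractions with a common fixed point, a schedule with $\alpha_i\equiv\alpha$, and a control with the following properties. For all large $i$, we have $r_i\le g(i)$ and both operators are used in the steps $i-g(i)+1,\dots,i$. Nevertheless, some exact orbit diverges.*

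*Proof.* The unit sphere contains a nondegenerate segment. A supporting hyperplane at its midpoint meets the unit ball in a face containing the segment. This face has two distinct extreme points $z_1,z_2$. They are extreme points of the ball, they are linearly independent, and

$$\|az_1+bz_2\|=a+b\qquad(a,b\ge0).\tag{5.3}$$

Take the schedule of Example 3 and set $q_{-1}=1$. Since $q_l\to0$, the number $\nu_m$ of indices $l\ge-1$ with $2q_l>1/m$ is finite. Define

$$\psi(\sigma)=\sum_{m\ge1}\frac{2^{-m-3}}{1+\nu_m}\max(\sigma-1/m,\,0),\qquad\sigma\ge0.$$

This function is continuous and nondecreasing, $\psi(0)=0$, and

$$0<\psi(\sigma)<\sigma\quad(\sigma>0),\qquad\sum_{l\ge-1}\psi(2q_l)\le\tfrac14.$$

For $j=1,2$ put

$$\sigma_j(x)=\|x\|+\|x-z_j\|-1\ge0,\qquad\theta_j(x)=\|x\|-\psi(\sigma_j(x)),\qquad T_j(x)=\theta_j(x)\,z_j.$$

We check that $T_j$ is paracontracting. On the segment $[0,z_j]$ we have $\sigma_j=0$ and $T_j(x)=x$. Conversely, let $\sigma_j(x)=0$ with $x\ne0,z_j$. Then $z_j$ is a proper convex combination of the unit vectors $x/\|x\|$ and $(z_j-x)/\|z_j-x\|$, so extremality gives $x\in[0,z_j]$.

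For $x\notin[0,z_j]$ we thus have $\sigma_j(x)>0$, and hence $1-\|x-z_j\|<\theta_j(x)<\|x\|$. For $0\le u\le1$ it follows that

$$\theta_j(x)-u<\|x\|-u\le\|x-uz_j\|,\qquad u-\theta_j(x)<\|x-z_j\|-(1-u)\le\|x-uz_j\|.$$

So $\|T_j(x)-uz_j\|<\|x-uz_j\|$. Therefore $T_j$ is paracontracting with fixed point set $[0,z_j]$, and 0 is the only common fixed point.

Read the subscripts of $z_j,\sigma_j,T_j$ modulo 2. Use $T_2$ for $i\le s_1$, and use $T_l$ throughout $(s_l,s_{l+1}]$ for $l\ge1$. For $i$ in the latter interval, the steps $i$ and $s_l$ use different operators, and $i-s_l<g(i)$. So the control has the stated property.

Consider the exact orbit of $x_0=z_2$, for which $y_0=y_1=z_2$. Let $\beta_l=1-\sum_{m=-1}^{l-3}\psi(2q_m)\ge3/4$, with empty sums equal to 0. We claim that each $y_l$ can be written as

$$y_l=az_{l+1}+bz_l,\qquad a\ge0,\quad0\le b\le q_{l-1},\quad\beta_l\le a+b\le1.\tag{5.4}$$

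This holds for $l=0,1$. Assume it up to some $l\ge1$, and write $y_{l-1}=az_l+bz_{l-1}$ accordingly. By (5.3) and the triangle inequality,

$$\sigma_l(y_{l-1})\le(a+b)+(1-a)+b-1=2b\le2q_{l-2}.$$

Hence $T_l(y_{l-1})=\theta z_l$ with $1\ge\theta\ge\beta_{l-1}-\psi(2q_{l-2})\ge\beta_{l+1}$. Now (2.4) gives $y_{l+1}=q_ly_l+(1-q_l)\theta z_{l+2}$, which has the form (5.4) for $l+1$.

By (5.3) and (5.4), $\|y_l\|\ge3/4$ for all $l$. The orbit does not tend to 0, so it diverges by Lemma 1(a). $\square$

*Remark.* Theorem 1 identifies the schedules that work for all admissible controls, and Theorem 2 those that work for a given regulated control. We have no criterion for an individual control that is not regulated when the concurrency is infinite.
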